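# Tight Lower Bounds for Decentralized Locally Adaptive Gradient Methods in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed decentralized AMSGrad method DAMSCo of Liu et al. (2025) saves communication by letting each agent adapt to its own gradients only. We ask whether such a design can retain the provable benefit of adaptivity. Under $\ell_\infty$-smoothness, that benefit is a gradient of $\ell_1$-norm at most $\varepsilon$ after $O(L\Delta/\varepsilon^2)$ iterations, where gradient descent needs $d$ times as many.

We find a sharp threshold in the data heterogeneity $\zeta$. If $\zeta<\varepsilon$, a local rule has dimension-free complexity. If $\zeta>\varepsilon$ and there are at least three agents, every method that averages deterministic local optimizers needs $\widetilde\Omega(dL\Delta/\varepsilon^2)$ iterations. The optimizers may have unlimited memory and may differ across agents. For optimizers that treat coordinates symmetrically, such as AMSGrad, the bound is $\Omega(dL\Delta/\varepsilon^2)$, so plain gradient descent is optimal. Compression is covered under a mild consensus condition. The factor $d$ disappears if the second moment is shared, and it becomes polylogarithmic with two agents.

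## 1 Introduction

We study the iteration complexity of the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$ and the agents exchange messages over a connected graph. Gradients are exact. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_1\le\varepsilon$. We work with the following class of instances.

**Assumption 1.** It holds that $f(0)-\inf f\le\Delta$, and for all $x,x'\in\mathbb R^d$ and $i\in[n]$,

$$\|\nabla f_i(x)-\nabla f_i(x')\|_1\le L\|x-x'\|_\infty,\qquad \frac1n\sum_{k=1}^n\|\nabla f_k(x)-\nabla f(x)\|_1\le\zeta .\tag{2}$$

### 1.1 Motivation and challenges

Liu et al. (2025) propose two compressed decentralized methods. DAMSCo is adaptive and does not communicate its second-moment vectors. DaSHCo tracks gradients and is not adaptive. In their experiments, DAMSCo is fast on homogeneous data and slow on heterogeneous data.

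The rate they state for DAMSCo has the same order as that of SGD. Moreover, in both parameter regimes of their Theorem 4.2, the second moment becomes negligible relative to the stabilizer as the horizon grows. One may therefore hope that other parameters, a finer analysis, or a better local optimizer would reveal a gain from adaptivity.

Such a gain cannot appear in Euclidean geometry, where gradient descent is already optimal (Carmon et al., 2020). For a single agent, it does appear in the geometry of Assumption 1 (Jiang et al., 2024; Xie et al., 2025). We therefore pose the question there.

Ruling out every local optimizer raises two difficulties. First, an optimizer with memory can switch to gradient descent, so non-convergence examples do not suffice. Second, agents can take very large steps that nearly cancel in the average. It is therefore not enough to show that each agent's own direction is uninformative.

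### 1.2 Contributions

First, we prove that for $n\ge3$ and $\zeta>\varepsilon$, no deterministic local optimizer improves on gradient descent by more than a polylogarithmic factor. For permutation-equivariant methods, which include DAMSCo and DaSHCo with any parameters, the bound is tight up to a constant. To our knowledge, this is the first lower bound that separates all locally adaptive methods from methods that share their statistics.

Second, we show that both hypotheses are sharp. Local sign descent is dimension-free whenever $\zeta<\varepsilon$. For $n=2$, a logarithmic local rule is dimension-free up to logarithms for every $\zeta$.

Third, we show that sharing the second moment restores a dimension-free bound. Keeping it local thus costs a factor of order $d$ in the worst case. Table 1 summarizes the results.

| Method | Regime | Iterations | Source |
|---|---|---|---|
| DADAM, local Muon | heterogeneous data | may not converge | Chen et al. (2023); Takezawa et al. (2025) |
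| Constant-stepsize gradient descent | any | $\Omega(dL\Delta/\varepsilon^2)$ | Jiang et al. (2024) |
| Best equivariant locally adaptive | $n\ge3$, $\zeta>\varepsilon$ | $\Theta(dL\Delta/\varepsilon^2)$ | this paper |
| Best locally adaptive | $n\ge3$, $\zeta>\varepsilon$ | $\widetilde\Theta(dL\Delta/\varepsilon^2)$ | this paper |
| Best locally adaptive | $\zeta<\varepsilon$ | $O(L\Delta/\varepsilon^2)$ | this paper |
| Best locally adaptive | $n=2$ | $\widetilde O(L\Delta/\varepsilon^2)$ | this paper |
| Shared second moment | any | $O(L\Delta/\varepsilon^2)$ | this paper |

*Table 1: Worst-case complexity for fixed $n$ and $\zeta/\varepsilon$.*

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. A bar denotes the average over agents, so $\bar a=\frac1n\sum_i a_i$ for a matrix $A=[a_1,\dots,a_n]$ and $\bar z=\frac1n\sum_i z_i$ for $z\in\mathbb R^n$. The subscript $-i$ removes the $i$-th column or entry. Products, quotients and scalar functions of vectors act componentwise.

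The symbols $O,\Omega,\Theta,\lesssim,\asymp$ hide constants that depend only on $n$ and $\zeta/\varepsilon$. A tilde also hides powers of $\log(dL\Delta/\varepsilon^2)$, and $o(1)$ refers to $d\to\infty$.

## 2 Related Work

### 2.1 Distributed Methods with Local Adaptivity

Chen et al. (2023) show that DADAM (Nazari et al., 2022) can converge to a non-stationary point, and they repair it by averaging second moments. Wang et al. (2021) identify a similar bias in federated learning. Liu et al. (2026) extend the approach of DAMSCo to local training and to further optimizers. For local Muon, Takezawa et al. (2025) prove non-convergence, and Zhang et al. (2026) give an example without linear speedup. Wang (2026) determines a trade-off between bias and conditioning for fixed local filters, excluding persistent state and client-dependent rules.

Each of these negative results concerns a particular update or family of updates. None excludes a local optimizer that both converges and gains from adaptivity.

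### 2.2 Benefits of Adaptivity and Lower Bounds

Under coordinatewise or $\ell_\infty$-smoothness, $\ell_1$ guarantees with at most logarithmic explicit dependence on $d$ are known for sign descent (Bernstein et al., 2018), AdaGrad (Jiang et al., 2024) and Adam (Xie et al., 2025). The closest lower bound to ours is that of Jiang et al. (2024), who show that SGD with a constant stepsize can lose a factor $d$. We extend the noiseless part of that bound to all local optimizers, including the adaptive ones that avoid it on a single machine.

We use a resisting oracle with constant gradients, as do Chewi et al. (2023) and Jiang et al. (2024). Our gradient distribution has a ladder of magnitudes reminiscent of the two-envelope paradox (Broome, 1995). Its axis points play a role similar to the anchors of Bavarian et al. (2017). The other borrowed tools are minimum-degree pruning, Doeblin's mixing bound, McShane's Lipschitz extension and log-sum-exp smoothing.

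## 3 Decentralized Methods with Local Adaptivity

### 3.1 The Class of Methods

A deterministic method starts from $x_i^0=0$. At iteration $t$ it receives $g_i^t=\nabla f_i(x_i^t)$ for $i\in[n]$. It then chooses $x_1^{t+1},\dots,x_n^{t+1}$ as functions of all gradients received so far. The method may depend on $n,d,L,\Delta,\zeta$ and $\varepsilon$.

**Definition 1.** A deterministic method is *locally adaptive* if there are maps $\Phi_i^t:(\mathbb R^d)^t\to\mathbb R^d$ such that, for every sequence of gradients,

$$\bar x^t=\sum_{i=1}^n\Phi_i^t(g_i^0,\dots,g_i^{t-1}).\tag{3}$$

It has *linear communication* if each local iterate $x_k^t$ also has a representation of the form (3). It is *equivariant* if all the maps involved commute with permutations of the $d$ coordinates.

The maps need not be continuous, bounded or coordinatewise.

### 3.2 Examples

In DAMSCo, agent $i$ computes the AMSGrad moments $m_i^t$ and $u_i^t$ from its own gradients and sets

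$$x_i^{t+1}=x_i^t-\alpha\frac{m_i^t}{\sqrt{u_i^t+\delta}}+\gamma\Big(\sum_kW_{ki}\,\underline x_k^{t+1}-\underline x_i^{t+1}\Big).$$

Here $W$ is doubly stochastic, and $\underline x_k^{t+1}$ is a model estimate built with a compressor $\mathcal Q$. The last term sums to zero over the agents. Hence DAMSCo is locally adaptive and equivariant for all parameters and every deterministic $\mathcal Q$, including Top-$k$. It has linear communication when $\mathcal Q$ is the identity.

The same holds for DaSHCo. Its trackers average to $\bar g^t$, so $\bar x^t$ is a linear combination of past gradients.

Definition 1 also covers local Adam, Shampoo or Muon combined with gossip, local steps, decoupled weight decay or outer momentum. It does not cover methods whose average step applies a nonlinearity to aggregated information, such as that of Chen et al. (2023).

## 4 Complexity Analysis

This section states the main results. The proofs are in the appendices.

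### 4.1 Lower Bounds for Locally Adaptive Methods

**Theorem 4.1.** *Let $n\ge3$, $\zeta>\varepsilon$ and $L\Delta\ge256\varepsilon^2$, and put $M=dL\Delta/\varepsilon^2$. There are $c>0$ and $d_0$, depending only on $n$ and $\zeta/\varepsilon$, such that the following holds for $d\ge d_0$. Given a locally adaptive method, let*

*(i) $T=\lfloor cM\rfloor$ if the method is equivariant;*

*(ii) $T=\lfloor cM/\log^{14}M\rfloor$ in general.*

*Then there is an instance satisfying Assumption 1 on which $\|\nabla f(\bar x^t)\|_1>\varepsilon$ for every $t\le T$ such that*

$$\max_i\|x_i^s-\bar x^s\|_\infty\le\frac{\Delta}{32\varepsilon}\quad\text{for all }s<t.\tag{4}$$

*If the method has linear communication, condition (4) can be dropped.*

**Remark 1 (The consensus condition).** Condition (4) is needed only for nonlinear communication such as Top-$k$. Its right-hand side grows as $\varepsilon\to0$, whereas convergence guarantees require the consensus error to vanish. The theorem holds on every network, including the complete graph.

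**Remark 2 (The hard instances).** The functions $f_i$ differ only by linear terms, and $\|\nabla f_i\|_1\le(2n+4)\varepsilon$. They therefore satisfy the smoothness and bounded-gradient assumptions of Liu et al. (2025). In case (i), they can also be chosen to satisfy

$$|f_i(x+e)-f_i(x)-\langle\nabla f_i(x),e\rangle|\le\frac12\sum_jL_je_j^2\quad\text{with}\quad\sum_jL_j\le L.\tag{5}$$

This is the coordinatewise smoothness under which Jiang et al. (2024) prove the advantage of AdaGrad. For $\zeta\ge2\varepsilon$, the constants $c$ and $d_0$ depend only on $n$.

The proof rests on a random vector $Z\in\mathbb R^n$, which models one coordinate of the local gradients. Its average $Y=\bar Z$ has size of order one, yet $\mathbb E[Y\mid Z_i]=0$ except on a rare event. The exception is unavoidable for finitely supported laws, because $\mathbb EY^2=\frac1n\sum_i\mathbb E[Z_i\,\mathbb E[Y\mid Z_i]]$. We confine it to the values of largest magnitude, which are of order $\sqrt d$.

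From this law we obtain local gradients for which $\nabla f$ has slope $\widetilde O(\varepsilon/\sqrt d)$, per unit $\ell_\infty$-length, along every displacement the method makes. The direction $\operatorname{sign}(\nabla f)$ would have slope greater than $\varepsilon$. An interpolation argument turns the small slope into the lower bound.

### 4.2 Matching Upper Bounds

We now let all agents hold a common iterate and update $x^{t+1}=x^t-\alpha s^t$ by exact averaging. This can be implemented with any doubly stochastic $W$ satisfying $\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$. Indeed, $J$ is then a polynomial in $W$ of degree less than $n$, so an average takes fewer than $n$ gossip rounds.

**Theorem 4.2.** *Under Assumption 1, each rule below, with a suitable constant $\alpha$, reaches an $\varepsilon$-stationary point within the stated number of iterations.*

*(i) If $\zeta<\varepsilon$, the rule $s^t=\frac1n\sum_i\operatorname{sign}(g_i^t)$ needs at most $2L\Delta/(\varepsilon-\zeta)^2$.*

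*(ii) The rule $s^t=\bar g^t$ needs at most $2dL\Delta/\varepsilon^2$.*

*(iii) If $n=2$, the rule $s^t=\frac12\sum_i\operatorname{arsinh}(d\,g_i^t/\varepsilon)$ needs at most*

$$\frac{2L\Delta}{\varepsilon^2}\Big(2+\frac\zeta\varepsilon\Big)^2\operatorname{arsinh}^2\Big(\frac{d(\sqrt{2L\Delta}+\zeta)}{\varepsilon}\Big).$$

*(iv) The rule $s^t=\bar g^t/\sqrt{u^t}$, with $u^t=\frac1n\sum_i(g_i^t)^2$ and $0/0=0$, needs at most $2L\Delta(1+\sqrt n\,\zeta/\varepsilon)^2/\varepsilon^2$.*

**Remark 3 (Sharpness).** Rules (i)–(iii) are locally adaptive and equivariant, with linear communication. They show, respectively, that the threshold $\zeta=\varepsilon$, the order $M$ and the condition $n\ge3$ in Theorem 4.1 cannot be improved. Rule (iv) differs from rule (i) only in sharing the second moment. The separation is about where the nonlinearity is applied, and not about the number of rounds: taking the sign after averaging also gives a dimension-free bound.

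**Remark 4 (Spectral geometry).** The same threshold holds in the geometry of Muon. Let the variable be a $d\times d$ matrix, and replace $\ell_\infty$ and $\ell_1$ by the operator and nuclear norms. Theorem 4.1(ii) transfers through the instances $X\mapsto f_i(\operatorname{diag}X)$, since taking diagonals preserves (3) and $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$. The proofs of Theorem 4.2(i)–(ii) apply with the matrix sign and the Frobenius norm.

## 5 Conclusion

With three or more agents, local adaptivity loses its worst-case advantage over gradient descent as soon as the heterogeneity exceeds the target accuracy. Neither retuning DAMSCo nor replacing AMSGrad by another deterministic local optimizer avoids this loss.

Our instances are built against a deterministic method, so for a randomized method they depend on the seed. We have not settled the boundary case $\zeta=\varepsilon$, the optimal logarithmic factor in Theorem 4.1(ii), or the dependence on gradient noise.

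## A Construction of the Local Gradients

Throughout Appendices A and B, $n\ge3$ and $d$ is sufficiently large. Decreasing $\zeta$ if necessary, we assume $\varepsilon<\zeta\le2\varepsilon$. Fix $\kappa>0$ with $(1+\kappa)^2<\zeta/\varepsilon$. Put

$$r=n-1,\qquad K=\lceil\log_r\sqrt d\rceil,\qquad H(z)=\frac1n\sum_i|z_i-\bar z|.$$

### A.1 The Law of One Coordinate

**Lemma A.1.** *There is a finitely supported law $\pi$ on $\mathbb R^n$ with $\pi(z)=\pi(-z)$ such that, for $Z\sim\pi$, $Y=\bar Z$ and every $i\in[n]$:*

*(a) $\mathbb E|Y|\asymp1$, $\ \mathbb EH(Z)\le(1+\kappa)\mathbb E|Y|$, $\ \mathbb EY^2\lesssim1$ and $\mathbb EH(Z)^2\lesssim K^2$;*

*(b) the support has $O(K)$ points, and $\sum_{z\in\operatorname{supp}\pi}\|z\|_\infty\lesssim\sqrt d$;*

*(c) $\mathbb E\,|\mathbb E[Y\mid Z_i]|\lesssim d^{-1/2}$;*

*(d) $\pi(0)>0$, and $\mathbb P(Z_{-i}=0\mid Z_i=b)\gtrsim K^{-2}$ for every value $b$ of $Z_i$.*

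*Proof.* Choose constants $\tau\in(0,\frac1{2n}]$ and $k_0\ge1$ such that

$$(1+2\tau)(1+2n\tau)+(2n+1)\tau\le1+\kappa,\qquad 18n(1-2\tau)^{k_0}\le\tau^2.\tag{6}$$

Since $d$ is large, $K>k_0$. Set $\tau_k=\tau\max\{(3/4)^{(k-k_0)_+},1/K\}$, $b_0=0$ and $b_1=1$, and define

$$b_{k+1}=\begin{cases}b_k/\tau,&1\le k<k_0,\\(r+\tau_k)b_k,&k\ge k_0,\end{cases}\qquad p_k=\begin{cases}\frac12+\tau,&0\le k<k_0,\\ r/n,&k\ge k_0.\end{cases}$$

Starting from $w_0=1$, define weights for $k\ge1$ by

$$w_k=(1+\tau_k)\frac{1-p_{k-1}}{p_k}\,w_{k-1},\qquad w_k'=n\tau_k(1-p_{k-1})w_{k-1}.\tag{7}$$

We build a finite measure $\nu$ and let $\pi$ be its normalization. To *give weight $w$* to a vector $z$ with $\bar z>0$ means to add mass $w/\bar z$, spread uniformly over the permutations of $z$ and of $-z$. This adds $w$ to $\int|\bar z|\,d\nu$. Let $z_{k,q}$ have $q$ entries $-b_k$ and $n-q$ entries $b_{k+1}$. The measure $\nu$ has four parts.

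- *Low levels, $0\le k<k_0$.* Split weight $w_k$ between $z_{k,1}$ and $z_{k,r}$ so that the weighted average of $q/n$ is $p_k$. This is possible because $1/n\le p_k\le r/n$. Both vectors have mean at least $b_{k+1}/(2n)$.
- *High levels, $k_0\le k\le K$.* Give weight $w_k$ to $z_{k,r}$, whose mean is $\tau_kb_k/n$.
- *Axis points, $1\le k\le K+1$.* Give weight $w_k'$ to $(b_k,0,\dots,0)$.
- *The origin* receives mass $1$.

*Sizes.* Since $\sum_{k\le K+1}\tau_k=O(1)$, we have $b_{k+1}\asymp r^k$, $w_k\asymp r^{-k}$ and $w_k'\asymp\tau_kr^{-k}$. Thus level $k$ has mass $\asymp r^{-2k}/\tau_k$ and means of size $\asymp\tau_kr^k$. The $k$-th axis points have mass $\asymp\tau_kr^{-2k}$ and means of size $\asymp r^k$.

Because $1/\tau_k\le(4/3)^k/\tau$, the total mass is $\asymp1$. It follows that

$$\mathbb E|Y|\asymp1,\qquad \mathbb EY^2\lesssim\sum_k\tau_k\lesssim1,\qquad \mathbb EH(Z)^2\lesssim\sum_k\tau_k^{-1}\lesssim K^2.$$

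Part (b) follows from $r^K\asymp\sqrt d$.

*Heterogeneity.* For $z=z_{k,q}$ we have $H(z)/\bar z=\frac{2q}n(1+b_k/\bar z)$. A low level therefore contributes at most $(1+2\tau)(1+2n\tau)w_k$ to $\int H\,d\nu$. The $k$-th axis points contribute at most $2w_k'\le2n\tau w_{k-1}$.

By (7), $w_k/w_{k-1}\le1-2\tau$ for $k\le k_0$, and $w_k/w_{k-1}\le7/12$ for $k>k_0$. At a high level, $H(z)/\bar z\le4n/\tau_k$. So the high levels together contribute at most

$$\frac{4n}\tau(1-2\tau)^{k_0}\sum_{j\ge0}(7/9)^j\le\tau .$$

Since $1\le\sum_{k\le K}w_k\le\int|\bar z|\,d\nu$, the first inequality in (6) completes part (a).

*Balance.* For $1\le k\le K$, the value $b_k$ occurs only at level $k-1$, at level $k$ with reversed sign, and at the $k$-th axis points. By (7),

$$2\int\bar z\,\mathbf 1\{z_i=b_k\}\,d\nu=(1-p_{k-1})w_{k-1}-p_kw_k+\frac{w_k'}n=0 .$$

By symmetry, the corresponding integrals for $-b_k$ and $0$ vanish too. For $\pm b_{K+1}$ they are $O(r^{-K})$. This proves (c).

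*Axis points.* The set $\{z_i=b_k\}$ has mass $O(Kr^{-2k})$, and the axis point in it has mass $\Omega(r^{-2k}/K)$. The same holds for $-b_k$. The origin has probability $\asymp1$. This proves (d). ∎

### A.2 Equivariant Maps

Call $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ *admissible* if

$$\varepsilon<\|\bar a\|_1\le2\varepsilon,\qquad \frac1n\sum_i\|a_i-\bar a\|_1\le\zeta .$$

Call a map $S:\mathbb R^{d\times n}\to\mathbb R^d$ *additive* if $S(A)=\sum_i\phi_i(a_i)$. Call it *equivariant* if, in addition, every $\phi_i$ commutes with coordinate permutations.

Put $\lambda=(1+\kappa)\varepsilon/(d\,\mathbb E|Y|)\asymp\varepsilon/d$. Multiplying the argument of a map by a fixed number preserves both properties. We therefore work with unscaled matrices and rescale at the end.

**Lemma A.2.** *There are an admissible $A$ and a vector $v'$ with $\|v'\|_1\lesssim\varepsilon/\sqrt d$ such that $\langle\bar a,S(A)\rangle=\langle v',S(A)\rangle$ for every equivariant additive $S$.*

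*Proof.* Let $A$ have $\lceil d\pi(z)/2\rceil$ rows equal to $z$ for each $z\in\operatorname{supp}\pi$, padded with zero rows to a total of $d$. Write $y=\bar a$. By Lemma A.1(b),

$$\|y\|_1=\tfrac d2\,\mathbb E|Y|+O(\sqrt d),\qquad \tfrac1n\textstyle\sum_i\|a_i-y\|_1=\tfrac d2\,\mathbb EH(Z)+O(\sqrt d).$$

Hence $2\lambda A$ is admissible by Lemma A.1(a).

Let $c_{i,b}=\sum_{j:A_{ji}=b}y_j$. The symmetry of $\pi$ gives $\sum_bc_{i,b}=0$. Parts (b) and (c) of Lemma A.1 give $\sum_b|c_{i,b}|\lesssim\sqrt d$.

Swapping two equal entries fixes $a_i$. By equivariance, the $j$-th entry of $\phi_i(a_i)$ therefore equals $\psi_i(A_{ji})$ for some scalar function $\psi_i$. By Lemma A.1(d), there is a zero row $j_0$. For each value $b$ in column $i$, there is also a row $j(i,b)$ with $b$ in position $i$ and zeros elsewhere. Writing $S=S(A)$, we obtain

$$\langle y,S\rangle=\sum_{i,b}c_{i,b}\big(\psi_i(b)-\psi_i(0)\big)=\sum_{i,b}c_{i,b}\big(S_{j(i,b)}-S_{j_0}\big).$$

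The right-hand side equals $\langle y',S\rangle$ for a fixed vector $y'$ with $\|y'\|_1\lesssim\sqrt d$. The matrix $2\lambda A$ and the vector $v'=2\lambda y'$ prove the lemma. ∎

### A.3 Arbitrary Maps

Without equivariance, we draw the rows at random. We first record a tail bound. Let $B\asymp\sqrt d$ be an upper bound on $|Y|$.

**Lemma A.3.** *Let $U$ be a finitely valued random variable, jointly distributed with $Y$, such that $\mathbb E|\mathbb E[Y\mid U]|\lesssim d^{-1/2}$. Let $(y_j,U_j)_{j\in[d]}$ be independent copies of $(Y,U)$. If $V\in\mathbb R^d$ is any function of $(U_1,\dots,U_d)$, then for all $s>0$,*

$$\mathbb P\big(|\langle y,V\rangle|>sB\|V\|_\infty\big)\lesssim e^{-s}.$$

*Proof.* After normalizing, we may assume $\|V\|_\infty\in\{0,1\}$. Given $(U_1,\dots,U_d)$, the $y_j$ are independent. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E\,e^{\pm\langle y,V\rangle/B}\le\mathbb E\prod_{j=1}^d\Big(1+\frac{|\mathbb E[y_j\mid U_j]|}B+\frac{\mathbb E[y_j^2\mid U_j]}{B^2}\Big)=\big(1+O(1/d)\big)^d .$$

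Markov's inequality finishes the proof. ∎

The next lemma handles cancellation. Its proof rewrites an additive map as a sum of pieces that are not much larger than the sum itself, and to each of which Lemma A.3 applies.

**Lemma A.4.** *Let $N\ge2$. For any family of at most $N^2$ additive maps, there is an admissible $A$ such that every map $S$ in the family satisfies*

$$|\langle\bar a,S(A)\rangle|\lesssim\frac{\varepsilon\log^6d\,\log N}{\sqrt d}\,\|S(A)\|_\infty .$$

*Proof.* Let $A$ have independent rows with law $\pi$. Denote its law by $\mu$ and its finite support by $\mathcal A$, and write $y=\bar a$. By Lemma A.1(a) and Chebyshev's inequality, $\lambda A$ is admissible with probability $1-o(1)$.

Fix an additive $S$ and put $R(A)=\|S(A)\|_\infty$. By a union bound, it suffices to prove, for a constant $C$, that

$$\mathbb P\Big(|\langle y,S(A)\rangle|>C\sqrt d\,\log^6d\,\log N\cdot R(A)\Big)\le\frac1{2N^2}.\tag{8}$$

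*Step 1: thick sets.* A *fiber* is a subset of $\mathcal A$ obtained by fixing $a_i$, or by fixing $A_{-i}$, for some $i$. The fibers form $2n$ partitions of $\mathcal A$. Let $\xi=1/(8nN^2)$. Call $G\subseteq\mathcal A$ *thick* if $\mu(G\cap F)\ge\xi\mu(F)$ for every fiber $F$ that meets $G$.

Every set of measure greater than $2n\xi$ has a nonempty thick subset. To see this, repeatedly delete from the set its intersection with a violating fiber. Each fiber $F$ is used at most once and removes less than $\xi\mu(F)$. So at most $2n\xi$ is removed in total.

Call $A$ *good* if it belongs to a thick set $G_A$ on which $R\le R(A)$. The matrices that are not good contain no nonempty thick subset, because a maximizer of $R$ on such a subset would be good. Hence

$$\mathbb P(A\text{ is not good})\le2n\xi.\tag{9}$$

*Step 2: resampling.* For each $i$, run a walk on $\mathcal A$ starting from $A$. The $n$ walks are independent given $A$. One sweep of walk $i$ first resamples $A_{-i}$ given $a_i$, and then resamples $a_i$ given $A_{-i}$, both according to $\mu$. Let $a_i'$ be the $i$-th column after $m$ sweeps.

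The rows evolve independently. Let $Z$ be one row of $A$, and let $Z'$ be the corresponding row of $[a_1',\dots,a_n']$. The first move of walk $i$ discards $Z_{-i}$, so

$$\mathbb E[Y\mid Z_i,Z_i']=\mathbb E[Y\mid Z_i].\tag{10}$$

Along walk $i$, the $i$-th entry of the row is a Markov chain whose stationary law is that of $Z_i$. By Lemma A.1(d), each sweep passes through $Z_{-i}=0$ with probability at least $p_*\asymp K^{-2}$, whatever the current value. When it does, the new value has a law that does not depend on the past. By Doeblin's bound, after $m$ sweeps the chain is within $(1-p_*)^m$ of stationarity in total variation, from any start.

Take $m=\lceil p_*^{-1}\log d\rceil\lesssim\log^3d$. The law of $(Z,Z')$ is then within total variation $n/d$ of a law under which $Z\sim\pi$ is independent of $Z'$. As $\mathbb EY=0$,

$$\mathbb E\,|\mathbb E[Y\mid Z']|=\sup_{|\varphi|\le1}\mathbb E[Y\varphi(Z')]\le\frac{2Bn}d\lesssim d^{-1/2}.\tag{11}$$

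*Step 3: decomposition.* Write $S(A)=S_0+S_1+\dots+S_n$, where

$$S_0=\sum_{i=1}^n\phi_i(a_i'),\qquad S_i=\phi_i(a_i)-\phi_i(a_i')\quad(i\in[n]).$$

By (10) and Lemma A.1(c), Lemma A.3 applies to $S_i$ with $U=(Z_i,Z_i')$. By (11), it applies to $S_0$ with $U=Z'$. Hence, for a constant $C_0\ge1$, the event

$$\mathcal E=\big\{|\langle y,S_i\rangle|>sB\|S_i\|_\infty\text{ for some }0\le i\le n\big\}$$

has probability at most $C_0e^{-s}$.

Now condition on a good $A$. Each move samples from $\mu$ restricted to a fiber through the current matrix. By thickness, all $2mn$ moves stay in $G_A$ with probability at least $\xi^{2mn}$.

Suppose they do. In walk $i$, resampling $A_{-i}$ leaves the value of $\phi_i$ unchanged. Resampling $a_i$ changes that value by exactly the change in $S$, which has $\ell_\infty$-norm at most $2R(A)$. Thus $\|S_i\|_\infty\le2mR(A)$ for $i\ge1$. Consequently $\|S_0\|_\infty\le(2mn+1)R(A)$, and

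$$\sum_{i=0}^n\|S_i\|_\infty\le(4mn+1)R(A).$$

If also $|\langle y,S(A)\rangle|>(4mn+1)sB\,R(A)$, then $\mathcal E$ must occur. Together with (9), this gives

$$\mathbb P\big(|\langle y,S(A)\rangle|>(4mn+1)sB\,R(A)\big)\le2n\xi+C_0e^{-s}\xi^{-2mn}.$$

Choose $s=\log C_0+(2mn+1)\log(1/\xi)\lesssim m\log N$. The right-hand side becomes $(2n+1)\xi\le1/(2N^2)$. Since $m^2\lesssim\log^6d$, this proves (8). ∎

## B Proof of the Lower Bounds

The following lemma builds a bounded smooth function with a prescribed gradient at points whose differences have small slope.

**Lemma B.1.** *Let $\|v\|_1\le2\varepsilon$ and $0<\theta\le2\varepsilon$. Let $\emptyset\ne\mathcal P\subseteq\mathcal X\subset\mathbb R^d$ with $|\mathcal X|\le N$, where every point of $\mathcal X$ is within $\ell_\infty$-distance $\Delta/(32\varepsilon)$ of $\mathcal P$. Suppose that*

$$|\langle v,p-p'\rangle|\le\theta\|p-p'\|_\infty\quad\text{for all }p,p'\in\mathcal P,\tag{12}$$

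$$L\Delta\ge\max\big\{256\varepsilon^2,\ 16\theta^2\big(N+2\log(2dN)\big)\big\}.\tag{13}$$

*Then there is a function $f$ with $|f|\le\Delta/2$ and $\|\nabla f\|_1\le4\varepsilon$ whose gradient is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$ and equals $v$ on $\mathcal X$.*

*Proof.* Put $D=\Delta/8$ and $\omega=D/\log(2dN)$, and define

$$h_p(x)=\langle v,p\rangle+\omega\log\sum_{j=1}^d2\cosh\frac{\theta(x_j-p_j)}\omega,\qquad h(x)=-\omega\log\sum_{p\in\mathcal P}e^{-h_p(x)/\omega}.$$

The function $h$ is within $D$ of $\min_{p}\{\langle v,p\rangle+\theta\|x-p\|_\infty\}$. By (12), this minimum equals $\langle v,x\rangle$ on $\mathcal P$. Also, $\|\nabla h_p\|_1\le\theta$ and $\|\nabla h\|_1\le\theta$.

Let $\|e\|_\infty,\|e'\|_\infty\le1$. Then $\nabla^2h_p[e,e']$ is $1/\omega$ times the covariance of two variables bounded by $\theta$. The value $\nabla^2h[e,e']$ is an average of these numbers minus $1/\omega$ times another such covariance. Hence $\nabla h$ is $(2\theta^2/\omega)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

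Define scalar functions by $\sigma(0)=\chi(0)=0$ and

$$\sigma'(t)=\min\Big\{1,\frac ND\operatorname{dist}\big(t,h(\mathcal X)\big)\Big\},\qquad \chi'(t)=\min\Big\{1,\Big(4-\frac{|t|}D\Big)_+\Big\}.$$

Each point of $h(\mathcal X)$ contributes at most $D/N$ to $\int(1-\sigma')$, so $|\sigma(t)-t|\le D$. Set

$$\ell(x)=\langle v,x\rangle-\sigma(h(x)),\qquad f(x)=\chi(\ell(x)).$$

Then $|f|\le4D=\Delta/2$ and $\|\nabla f\|_1\le\|\nabla\ell\|_1\le4\varepsilon$.

We have $|\ell|\le2D$ on $\mathcal P$, and therefore $|\ell|\le3D$ on $\mathcal X$. So $\chi'(\ell)=1$ and $\sigma'(h)=0$ on $\mathcal X$. Since

$$\nabla f=\chi'(\ell)\big(v-\sigma'(h)\nabla h\big),$$

we get $\nabla f=v$ on $\mathcal X$. Finally, $\chi'$ is $(1/D)$-Lipschitz and $\sigma'$ is $(N/D)$-Lipschitz. The Lipschitz constant of $\nabla f$ is thus at most

$$\frac{16\varepsilon^2+\theta^2N+2\theta^2\log(2dN)}D\le L,$$

by (13). ∎

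**Proof of Theorem 4.1.** Put $\Lambda=1$ in case (i) and $\Lambda=\log^7M$ in case (ii), so that $T=\lfloor cM/\Lambda^2\rfloor$. Let $N=(n+1)(T+1)$. Since $M\ge256d$, we have $N\le M$ for small $c$ and large $d$.

For a matrix $A$, consider the *virtual run* in which agent $i$ receives $a_i$ at every iteration. By (3), each $\bar x^t$ is an additive map of $A$. Under linear communication, so is each $x_i^t$. Let $\mathcal P$ consist of the points $\bar x^t$ for $t\le T$, together with the points $x_i^t$ for $t\le T$ if communication is linear. Their pairwise differences are given by at most $N^2$ additive maps, which are equivariant in case (i).

Lemma A.2 in case (i), or Lemma A.4 in case (ii), now gives an admissible $A$ such that $v=\bar a$ satisfies (12) with

$$\theta=\min\{2\varepsilon,\ C_1\varepsilon\Lambda/\sqrt d\}.$$

Here $C_1$ does not depend on $c$, and the value $2\varepsilon$ is always allowed because $\|v\|_1\le2\varepsilon$. For small $c$ and large $d$,

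$$N+2\log(2dN)\le\frac{(n+1)cM}{\Lambda^2}+n+1+4\log M\le\frac M{16C_1^2\Lambda^2}.$$

This gives (13).

Let $t^*$ be the first $t\le T$ at which the virtual run has $\max_i\|x_i^t-\bar x^t\|_\infty>\Delta/(32\varepsilon)$. Set $t^*=T$ if there is no such time or if communication is linear. Apply Lemma B.1 with

$$\mathcal X=\mathcal P\cup\{x_i^t:\ i\in[n],\ t<t^*\},$$

and define

$$f_i(x)=f(x)+\langle a_i-v,x\rangle .$$

These functions average to $f$. Since $A$ is admissible, they satisfy Assumption 1, and $\|\nabla f_i\|_1\le4\varepsilon+n\zeta\le(2n+4)\varepsilon$.

On $\mathcal X$ we have $\nabla f_i=a_i$. By induction, the actual run coincides with the virtual run through time $t^*$. Therefore $\|\nabla f(\bar x^t)\|_1=\|v\|_1>\varepsilon$ for all $t\le t^*$. Every $t\le T$ that satisfies (4) is at most $t^*$, and $t^*=T$ under linear communication. ∎

**Proof of (5).** In case (i), take $h(x)=\langle v',x\rangle$ in the proof of Lemma B.1, with $v'$ from Lemma A.2. This function equals $\langle v,\cdot\rangle$ on $\mathcal P$, and its gradient is constant with $\|v'\|_1\le\theta$. The rest of the construction is therefore unchanged. The derivative of $t\mapsto f(x+te)$ has Lipschitz constant at most

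$$\frac1D\Big(\sum_j(|v_j|+|v_j'|)|e_j|\Big)^2+\frac ND\Big(\sum_j|v_j'||e_j|\Big)^2 .$$

By Cauchy–Schwarz, this is at most $\sum_jL_je_j^2$ with

$$L_j=\frac{4\varepsilon(|v_j|+|v_j'|)+N\theta|v_j'|}D .$$

By (13), $\sum_jL_j\le(16\varepsilon^2+N\theta^2)/D\le L$. ∎

## C Proof of the Upper Bounds

**Proof of Theorem 4.2.** Drop the index $t$, write $y=\nabla f(x)=\bar g$, and suppose $\|y\|_1>\varepsilon$. By (2),

$$f(x-\alpha s)\le f(x)-\alpha\langle y,s\rangle+\frac{L\alpha^2}2\|s\|_\infty^2.\tag{14}$$

If $\langle y,s\rangle\ge a>0$ and $\|s\|_\infty\le R$, then the stepsize $\alpha=a/(LR^2)$ decreases $f$ by at least $a^2/(2LR^2)$. At most $2L\Delta R^2/a^2$ such steps can precede the first $\varepsilon$-stationary iterate. We use this bound in parts (i), (iii) and (iv).

(i) We have $\langle y,\operatorname{sign}(g_i)\rangle\ge\|g_i\|_1-\|g_i-y\|_1$. Averaging over $i$ gives $\langle y,s\rangle\ge\|y\|_1-\zeta$. Take $a=\varepsilon-\zeta$ and $R=1$.

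(ii) With $\alpha=1/L$, inequality (14) gives a decrease of at least $\|y\|_2^2/(2L)\ge\varepsilon^2/(2dL)$ per step.

(iii) The function $\psi(t)=\operatorname{arsinh}(dt/\varepsilon)$ is odd and satisfies $\psi'(t)\ge1/(\varepsilon/d+|t|)$. By the mean value theorem,

$$s_j=\tfrac12\big(\psi(g_{1j})-\psi(-g_{2j})\big)=y_j\,\psi'(t_j)\quad\text{with}\quad|t_j|\le|y_j|+|g_{1j}-y_j|.$$

For two agents, $\|g_1-y\|_1=\|g_2-y\|_1\le\zeta$. Cauchy–Schwarz then gives

$$\langle y,s\rangle\ge\frac{\|y\|_1^2}{\varepsilon+\|y\|_1+\zeta}\ge\frac{\varepsilon^2}{2\varepsilon+\zeta}=:a .$$

By induction, $f(x)\le f(0)$ up to the first $\varepsilon$-stationary iterate. Applying (14) to the direction $\operatorname{sign}(y)$ therefore shows that $\|y\|_1\le\sqrt{2L\Delta}$. So we may take $R=\psi(\sqrt{2L\Delta}+\zeta)$.

(iv) Since $y_j^2\le u_j$, we may take $R=1$. Also, $\sqrt{u_j}\le|y_j|+n^{-1/2}\sum_i|g_{ij}-y_j|$. Cauchy–Schwarz gives

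$$\langle y,s\rangle\ge\frac{\|y\|_1^2}{\sum_j\sqrt{u_j}}\ge\frac{\|y\|_1^2}{\|y\|_1+\sqrt n\,\zeta}\ge\frac{\varepsilon^2}{\varepsilon+\sqrt n\,\zeta}=:a .$$

Substituting these values of $a$ and $R$ yields the stated bounds. ∎
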